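# Multi-Agent Policy Evaluation via Shared Time Averages: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative multi-agent reinforcement learning, $N$ agents observe one trajectory of length $M$ and hold private rewards. Wai, Yang, Wang and Hong showed that the agents can evaluate a policy at a geometric rate, which does not improve with $N$. We determine how much can be gained from sharing the trajectory when each agent makes, per round, one product with the $M\times d$ feature matrix or its transpose. At high accuracy $\epsilon$, the optimal number of rounds is, up to absolute constants,

$$D+\min\Big\{\frac dN,\ \sqrt{\kappa H}\,\log\frac1\epsilon,\ \sqrt{\frac{\kappa M}{N}\log\frac1\epsilon}\Big\}.$$

Here $D$ is the network diameter, $H$ is the effective horizon and $\kappa$ is the feature condition number. The last term is the main finding. It shows that the error after $q$ rounds can be made $\exp(-\Theta(Nq^2/\kappa M))$, so that $N$ agents gain a factor $\sqrt N$, and no more. The lower bound covers all randomized algorithms, even with unlimited communication. Its proof also gives the parallel matrix-vector complexity of solving general linear systems to high accuracy, in every dimension.

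## 1 Introduction

Policy evaluation is a basic step of multi-agent reinforcement learning (MARL). In the model of Wai et al. [1], the agents see the same states and actions, and each sees only its own rewards. Their method, PD-DistIAG, averages gradients over the network and over the samples. It converges geometrically, with stated factor $1-\mathcal O(1/\max\{MN^2,M^3\})$ per iteration on geometric graphs.

Two features of this model are unused in that result. The samples are consecutive, and all $N$ agents can process them at once. We ask what these features are worth.

They turn out to be valuable in combination. A long horizon slows convergence only in directions whose value estimates vary slowly along the trajectory. There are few such directions, and the agents can find them independently from weighted time averages of the features. Balancing this search against the remaining work gives about $\sqrt{M/N}$ rounds. Our main theorem shows that no algorithm in the product model improves on this balance.

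**Related Work.** PD-DistIAG builds on the primal-dual method of Du et al. [2]. Later geometric rates include [3] for networks and [4] for a single agent. Li, Lan and Pananjady [5] prove an $\Omega(H\log(1/\epsilon))$ bound for methods confined to the span of temporal-difference residuals, a restriction we do not impose. Xia and Wainwright [6] obtain super-linear convergence governed by spectral properties of the transition operator. To our knowledge, none of these works gives a trade-off between the number of agents and the trajectory length.

Our algorithm uses deflation [7], an approximation property of the kind used in multigrid [8], and a shifted splitting in the spirit of [9]. Super-linear convergence caused by a thin edge of the spectrum is known for conjugate gradients [10].

Our lower bound belongs to the line of hidden random matrix arguments [11, 12]. The closest work is by Dereziński, Epperly and Meyer [13], who show that linear systems of condition number $\chi$ need $\Omega(\chi\log(1/\epsilon))$ products. Shamir [14] gives a simpler argument. The bound in [13] counts sequential products and requires dimension at least of order $\chi^6$. We need a bound on parallel rounds, in dimension proportional to the total number of products. The conditional Haar property below appears in [13] for one-sided queries. Our elimination formula is the classical feedback connection of contractions, due to Livšic and Redheffer.

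**Contribution.** (i) We give a deterministic method with a single exchange phase that attains the displayed bound. (ii) We prove a lower bound that matches it in all parameters simultaneously. (iii) We show that general $n\times n$ systems need order $\min\{n/N,\chi\log(1/\epsilon)\}$ rounds of $N$ products. In particular, the square-root law fails for transitions that are not consecutive.

**Organization.** §2 defines the model. §3 gives the method and the main theorems, and §4 compares them with PD-DistIAG on an example. The appendices contain the remaining proofs.

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. All constants in $\mathcal O,\Omega,\Theta,\lesssim,\gtrsim$ are absolute.

## 2 Problem Formulation

**Policy Evaluation.** The agents lie on a connected graph of diameter $D$. They share a trajectory $s_1,\dots,s_{M+1}$, features $\phi(s)\in\mathbb R^d$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

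Let $X\in\mathbb R^{M\times d}$ have rows $\phi(s_p)^\top/\sqrt M$. Let $r_i\in\mathbb R^M$ list the private rewards of agent $i$, divided by $\sqrt M$. As in [1], define

$$\hat A=\frac1M\sum_{p=1}^M\phi(s_p)\big(\phi(s_p)-\gamma\phi(s_{p+1})\big)^\top,\qquad \hat C=X^\top X,\qquad \hat b=\frac1N\sum_{i=1}^NX^\top r_i .$$

We study the unregularized projected Bellman error $\frac12\|\hat A\theta-\hat b\|^2_{\hat C^{-1}}$, whose minimizer is $\theta^\star=\hat A^{-1}\hat b$. We make two assumptions.

**A1.** The trajectory closes: $\phi(s_{M+1})=\phi(s_1)$.

**A2.** The covariance satisfies $\kappa^{-1}I\preceq\hat C\preceq I$.

A1 only strengthens the lower bound, and §3.1 removes it from the upper bound. Let $Z$ be the cyclic shift, $(Zv)_p=v_{p+1}$, and let $L=I-\gamma Z$. Then $\hat A=X^\top LX$. The energy $\mathcal E(v)=v^\top Lv$ satisfies

$$\mathcal E(v)\ge\|v\|^2/H,\qquad 2\mathcal E(v)=\|Lv\|^2+(1-\gamma^2)\|v\|^2. \tag{1}$$

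In particular, $\|L^{-1}\|\le H$ and $\|\hat A^{-1}\|\le\kappa H$.

**Batch Algorithms.** The agents know the graph and the scalar parameters, and agent $i$ knows $r_i$. In one *round*, each agent computes one product $X\theta$ or $X^\top u$ with a vector of its choice, and then exchanges arbitrary messages with its neighbors. There is no other access to $X$. All other computation is free.

A round is thus one pass over the trajectory per agent. A step of the batch primal-dual recursion underlying [1] takes $\mathcal O(1)$ rounds, as does a step of batch TD($\lambda$) or of a Krylov method.

An algorithm is *$\epsilon$-accurate* if, on every instance satisfying A1 and A2, with probability at least $2/3$ every agent outputs $\theta_i$ with $\|\theta_i-\theta^\star\|\le\epsilon\|\theta^\star\|$. Throughout,

$$\ell=\log(1/\epsilon),\qquad Q=\min\big\{d/N,\ \sqrt{\kappa H}\,\ell,\ \sqrt{\kappa M\ell/N}\big\}.$$

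## 3 Shared Deflation Method

**Averaging over Time.** Fix a time scale $m\in[1,\sqrt H]$. The real Fourier basis of $\mathbb R^M$ diagonalizes $(L+L^\top)/2$, with eigenvalues $a=1-\gamma\cos(2\pi j/M)$. For $h\ge1$, let $\mathcal F_h$ consist of the basis vectors with $4^{-h}\le m^2a<4^{1-h}$.

Since $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, the set $\mathcal F_h$ has at most $2^{1-h}M/m$ nonconstant members. Since $a\ge1/H$, it is empty unless $h<1+\log_4(H/m^2)$.

Chebyshev approximation gives a polynomial $\pi_h$ of degree $\mathcal O(h\sqrt\kappa)$ with $|1-x\pi_h(x)|\le4^{-h}$ on $[1/\kappa,1]$. For $f\in\mathcal F_h$, set

$$g_f=\pi_h(\hat C)X^\top f .$$

Let $P$ be the orthogonal projection onto the orthogonal complement of all the $g_f$. Put $X_0=X(I-P)$ and $R=2m\sqrt\kappa$.

**Proposed Method.** Define

$$K=\begin{pmatrix}0&X^\top\\-X&L^{-1}\end{pmatrix},\qquad S=\begin{pmatrix}R^{-1/2}P&0\\0&R^{1/2}I\end{pmatrix},\qquad B=\begin{pmatrix}I&-X^\top\\X&I\end{pmatrix}.$$

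The vector $z^\star=(\theta^\star,LX\theta^\star)$ solves $Kz^\star=(\hat b,0)$. Our preconditioner is

$$K_0=K+SBS=\begin{pmatrix}P/R&X_0^\top\\-X_0&L^{-1}+RI\end{pmatrix},$$

which is determined by the pairs $(g_f,Xg_f)$.

> **Algorithm 1 (Shared Deflation).**
> 1. Divide the vectors $f\in\bigcup_h\mathcal F_h$ among the agents, balancing the work greedily. Agent $i$ computes its pairs $(g_f,Xg_f)$ and $X^\top r_i$.
> 2. Flood these vectors through the network.
> 3. Each agent approximately solves $Ty=SK_0^{-1}(\hat b,0)$, where $T=I-SK_0^{-1}SB$, by Chebyshev iteration on the normal equations.
> 4. Each agent outputs the first block of $K_0^{-1}\big((\hat b,0)+SBy\big)$.

The following lemma shows that Step 1 removes all slow directions. Write $X^+=\hat C^{-1}X^\top$, so that $\|X^+\|\le\sqrt\kappa$.

**Lemma 1.** *For every $v\in\mathbb R^M$, $\ \|PX^+v\|\le R\,\mathcal E(v)^{1/2}$.*

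**Proof.** Write $v=v_0+\sum_{h\ge1}v_h$, where $v_h\in\operatorname{span}\mathcal F_h$ and $v_0$ is orthogonal to these spaces. For all $h\ge0$ we have $\|v_h\|\le2^hm\,\mathcal E(v)^{1/2}$. For $h\ge1$, the projection $P$ annihilates $\pi_h(\hat C)X^\top v_h$, so

$$PX^+v_h=P\big(I-\hat C\pi_h(\hat C)\big)X^+v_h .$$

Thus $\|PX^+v_h\|\le4^{-h}\sqrt\kappa\,\|v_h\|$ for all $h\ge0$. Summing over $h$ proves the claim. **Q.E.D.**

**Storage, Computation and Communication.** Let $J\le1+M/m$ be the number of pairs. They occupy $\mathcal O(MJ)$ numbers, which are flooded once. Preparing $K_0$ takes $\mathcal O(MJ^2)$ operations, once. Each later round takes $\mathcal O(Md)$ operations, because $L$ is cyclic bidiagonal. The theorems below count rounds only.

### 3.1 Convergence Analysis and Lower Bound

**Theorem 1.** *Let $H\ge2$ and $\epsilon\le(\kappa H)^{-2}$. On every connected graph there is a deterministic $\epsilon$-accurate algorithm with $\mathcal O(1+D+Q)$ rounds.*

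**Theorem 2.** *There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$, $\kappa\ge1$, $M\ge4d$ and $\epsilon\le(\kappa H)^{-2}$. On every connected graph with $N$ vertices, an $\epsilon$-accurate algorithm with $q$ rounds satisfies $q+1=\Omega(D+Q)$.*

These results identify the optimal convergence curve. Take $q$ above a constant multiple of $D+1$ and below a small constant multiple of $d/N$. In the high-accuracy range, the best achievable error obeys

$$\log\frac1\epsilon=\Theta\Big(\frac q{\sqrt{\kappa H}}+\frac{Nq^2}{\kappa M}\Big).$$

So a geometric rate is optimal only until $q\approx(M/N)\sqrt{\kappa/H}$. Before that point, additional agents give no speedup. After it, the number of rounds scales as $1/\sqrt N$, until the agents can afford to read all of $X$.

**Proof Sketch.** For Theorem 1, Lemma 1 implies that $T$ has condition number $\mathcal O(m\sqrt\kappa)$. Steps 1 and 3 then cost about $\sqrt\kappa M/(mN)$ and $\sqrt\kappa\,m\ell$ rounds, and we balance the two.

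For Theorem 2, we hide a Haar unitary matrix $U$ of dimension about $\sqrt\kappa M/m$ in the features. The trajectory is built so that $\hat A$ has a factor $I-U^*\Theta_0$, where the contraction $\Theta_0$ loses a fraction $\mathcal O(1/(m\sqrt\kappa))$ of squared norm on average. Eliminating the queried part of $U$ leaves a system of the same form. We show that its total loss is a supermartingale under any query strategy. A whole round of $N$ queries then shrinks its right-hand side by only a constant times the average loss.

**Remark (open trajectories).** Without A1, $\hat A=X^\top LX+uv^\top$, where $u=\gamma\phi(s_M)/\sqrt M$ and $v=(\phi(s_1)-\phi(s_{M+1}))/\sqrt M$. Suppose these vectors are known and $\hat A$ is invertible. The Sherman–Morrison formula expresses $\theta^\star$ through two solves with $X^\top LX$, and the reciprocal of its denominator is $1-v^\top\hat A^{-1}u$. Hence Theorem 1 holds with $\ell$ increased by $\mathcal O(\log(2+\|v\|+\|\hat A^{-1}\|))$.

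**Remark (scope).** The model charges a full round for reading one sample. Theorem 2 therefore does not bound the number of epochs of methods that read individual samples. No bound based on information alone can do so, since one such epoch reveals $X$. We also do not treat the regularized objective of [1].

**Extension.** The argument applies to general linear systems.

**Corollary 1.** *Let $\chi$ exceed an absolute constant, and let $\epsilon\le\chi^{-2}$. Consider real $n\times n$ systems of condition number at most $\chi$, with $N$ products by the matrix or its transpose per round. The optimal number $q$ of rounds for relative error $\epsilon$, with probability $2/3$, satisfies*

$$1+q=\Theta\big(1+\min\{n/N,\ \chi\log(1/\epsilon)\}\big).$$

The hard matrix is $I-\gamma U$ with $U$ orthogonal. It equals $\hat A$ for the $M=d$ unrelated transitions from $\sqrt M e_p$ to $\sqrt M\,U^\top e_p$. These transitions need order $\min\{d/N,H\ell\}$ rounds, so the square-root law does rely on consecutive samples.

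## 4 An Example

No tuning of PD-DistIAG achieves the bound of Theorem 1, even if a whole epoch is counted as one round.

In that method, agent $i$ holds a primal vector $\theta_i$ and a dual vector $w_i$. At each iteration, all agents evaluate both partial gradients for a common sample. From a zero start, each $\theta_i$ is a linear combination of the primal gradients evaluated so far in the network. Likewise, each $w_i$ is a combination of the dual ones.

Take $d=M$ and $\phi(s_p)=\sqrt M e_p$, with indices modulo $M$, so that $\kappa=1$. Give every agent reward $1$ at $p=0$ and zero elsewhere.

**Proposition 1.** *Suppose PD-DistIAG starts at zero and visits every sample once per epoch. For any network, step sizes and visiting orders, after $q\le M/4$ epochs every agent has $\|\theta_i-\theta^\star\|\ge\gamma^q\|\theta^\star\|/\sqrt2$.*

**Proof.** Up to scaling, the primal gradient of sample $p$ is $w_p(e_p-\gamma e_{p+1})$. For $p\ne0$, its dual gradient is $(\theta_p-\gamma\theta_{p+1}-w_p)e_p$. For $p=0$ it is also a multiple of $e_p$.

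When $p$ is visited, the coordinate $w_p$ can be nonzero only if $p$ had a nonzero dual gradient in an earlier epoch. By induction, all gradients in the first $q$ epochs are supported on $|p|\le q-1$. Therefore coordinate $-j$ of $\theta_i$ vanishes for $q\le j\le M-q$. These are at least $M/2$ consecutive indices, and $\theta^\star_{-j}$ is proportional to $\gamma^j$ for $0\le j<M$. **Q.E.D.**

For $H=M\ge4$, the relative error is still at least $1/2$ after $\lfloor M/4\rfloor$ epochs. Theorem 1 reaches error $M^{-2}$ in $\mathcal O(1+D+\sqrt{M\log M/N})$ rounds on every instance with these parameters.

**Conclusion.** We have determined the batch complexity of multi-agent policy evaluation at high accuracy. A shared trajectory permits faster than geometric convergence and a $\sqrt N$ speedup, and both are tight. The network costs only its diameter.

## Appendix A. Proof of Theorem 1

**Conditioning of $T$.** For $z=(\theta,u)$ we have $z^\top K_0z\ge\|Sz\|^2$. If $K_0z=0$, this gives $u=0$ and $P\theta=0$, and then $X\theta=X_0\theta=0$. So $K_0$ is invertible. The same inequality, applied to $z=K_0^{-1}Sy$, gives $\|SK_0^{-1}S\|\le1$. As $\|B\|\le\sqrt2$, we obtain $\|T\|\le3$.

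From $K_0-K=SBS$ we get $T^{-1}=I+SK^{-1}SB$. To bound this, let $Kz=S(f,g)$ with $\|(f,g)\|\le1$. Put $v=L^{-1}u$ and $e=\mathcal E(v)^{1/2}$. By (1), $\|u\|\le\sqrt2e$. The second block equation reads $X\theta=v-\sqrt Rg$, so Lemma 1 gives $\|P\theta\|\le Re+R^{3/2}$. Hence

$$e^2=z^\top Kz\le\|Sz\|\le R^{-1/2}\|P\theta\|+R^{1/2}\|u\|\le(1+\sqrt2)\sqrt R\,e+R .$$

It follows that $e\le3\sqrt R$ and $\|Sz\|\le9R$. Thus $\|T^{-1}\|\le1+13R$.

**Accuracy.** The system in Step 3 has solution $y^\star=Sz^\star$, and $\|y^\star\|\le3\sqrt R\|\theta^\star\|$. A product with $T$ or $T^\top$ takes two rounds. So $\mathcal O(R\log(2/\epsilon'))$ rounds give $\|y-y^\star\|\le\epsilon'\|y^\star\|$.

The error in Step 4 is $(\theta,u)=K_0^{-1}S(f,g)$, where $(f,g)=B(y-y^\star)$ has norm at most $t=\sqrt2\epsilon'\|y^\star\|$. Therefore $\|u\|\le t/\sqrt R$ and $\|P\theta\|\le\sqrt R\,t$. Also $X_0\theta=(L^{-1}+RI)u-\sqrt Rg$. Consequently

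$$\|\theta\|\le\sqrt\kappa\big(\|X_0\theta\|+\|P\theta\|\big)\le\sqrt\kappa\,(H+3R)\,t/\sqrt R\le35\kappa H\epsilon'\|\theta^\star\| .$$

Take $\epsilon'=\epsilon/(35\kappa H)$. Steps 3 and 4 then use $\mathcal O(m\sqrt\kappa\,\ell)$ rounds.

**Counting Rounds.** A vector in $\mathcal F_h$ costs $\mathcal O(h\sqrt\kappa)$ products. The nonconstant vectors cost $\mathcal O(\sqrt\kappa M/m)$ in total, and no single vector costs more than $\mathcal O(\sqrt\kappa\,\ell)$. With greedy assignment, the algorithm takes

$$\mathcal O\big(D+\sqrt\kappa\,M/(mN)+\sqrt\kappa\,m\ell\big)$$

rounds. The middle term is absent for $m=\sqrt H$, when all $\mathcal F_h$ are empty. If $M\ge N\ell$, the choice $m=\min\{\sqrt H,\sqrt{M/(N\ell)}\}$ attains the smaller of the last two terms of $Q$.

The agents can instead compute all columns of $X$ and the vectors $X^\top r_i$, and flood them. This takes $\lceil d/N\rceil+1+D$ rounds. It also covers the case $M<N\ell$, in which $Q=d/N$. **Q.E.D.**

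## Appendix B. Proof of Theorem 2

The proof uses Lemmas 2 and 3, which are proved in §B.1.

**The Diameter.** Take two agents at distance $D$. Give the first the rewards $r$ or $-r$, where $X^\top r\ne0$, and give all others zero. With fewer than $D$ rounds, the second agent's output has the same law in both cases. The two solutions are opposite, so $q\ge D$.

It remains to show $q+1\gtrsim Q$. We may assume that $Q$, and hence $d$, exceeds a large constant. We let the agents pool all their information.

**Parameters.** Let $\eta_0$ and $C_1\ge1$ be as in Lemma 3. Let $m_0$ be a large absolute integer, and let $H_0\ge m_0^2$. Set

$$m=\max\Big\{m_0,\ \big\lfloor\min\{\sqrt H,\sqrt{M/(N\ell)}\}\big\rfloor\Big\}.$$

Let $1/\eta=\lfloor\min\{\sqrt\kappa/(12C_1),\,d/2\}\rfloor$ if this integer is at least $1/\eta_0$, and let $\eta=1$ otherwise. In both cases $1/\eta=\Theta(\min\{\sqrt\kappa,d\})$. Put

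$$k=\big\lfloor\min\{\eta d/2,\ M/(4m)\}\big\rfloor,\qquad n=k/\eta .$$

Since $M/m\ge\min\{M/m_0,\sqrt{MN\ell}\}$, we have $k\ge1$ and

$$n\gtrsim NQ,\qquad m\ell/\eta\gtrsim Q. \tag{2}$$

**Two Slow Patterns.** For $h=1,2$, let $f_h(p)=\sqrt{2/m}\sin(h\pi p/m)$ on $0\le p<m$, extended by zero. These vectors are orthonormal. The sine addition formula gives

$$\big(f_h^\top Lf_{h'}\big)_{h,h'}=\begin{pmatrix}a_1&\beta\\-\beta&a_2\end{pmatrix},$$

where

$$a_h=1-\gamma\cos\frac{h\pi}m,\qquad \beta=\gamma\sin\frac\pi m\cdot\frac2m\sum_{p=0}^{m-1}\sin\frac{2\pi p}m\cos\frac{\pi p}m .$$

As $m\le\sqrt H$, we have $0<a_h=\mathcal O(m^{-2})$. By Riemann sums, $m\beta/\gamma\to8/3$, so $\beta=\Theta(1/m)$ for $m\ge m_0$.

Let $\lambda>a_2$ solve $(\lambda+a_1)(\lambda-a_2)=\beta^2$. Then $\lambda=\Theta(1/m)$. Define

$$\varrho=\sqrt{1-\eta\lambda},\qquad \varrho'=\frac\beta{\lambda+a_1},\qquad\text{so that}\quad 1-\varrho'^2=\frac{a_1+a_2}{\lambda+a_1}=\mathcal O(1/m).$$

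**The Trajectory.** Let $U$ be Haar distributed on the unitary group of $\mathbb C^n$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $U$ is orthogonal and $U^\top=U^*$. Call the real and imaginary parts of the first $k$ coordinates *slow*, and the other real coordinates *fast*.

Set $X=X_1+X_2U$, where the $j$-th columns of $X_1$ and $X_2$ are supported on a segment of the trajectory reserved for $j$:

- For slow $j$, the segment has $m$ rows, and the columns are $\sqrt\eta f_1$ and $\sqrt\eta f_2$.
- For fast $j$, the segment has two rows, and the columns are $(0,\varrho)$ and $(0,-1)$.

Append $d-2n$ further columns, each equal to $(0,\sqrt2)$ on its own segment. This uses at most $2km+2d\le M$ rows. The remaining rows, and $\phi(s_{M+1})$, are zero.

Every segment starts with a zero row. Hence A1 holds, and $L$ does not couple different segments. Give all agents the reward vector $f_1$ on the first slow segment. Then $\hat b=\sqrt\eta\,e_1$, and the rewards reveal nothing about $U$. The appended coordinates of $\theta^\star$ vanish, and we ignore them from now on.

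**Verifying A2.** Let $E$ be the first $k$ columns of the complex identity matrix. Then

$$\|X\theta\|^2=\|(I-EE^*)(\varrho I-U)\theta\|^2+\eta\|E^*\theta\|^2+\eta\|E^*U\theta\|^2\le4\|\theta\|^2 .$$

If $\eta=1$, then $X^\top X=2I$. Otherwise, Lemma 3 and $1-\varrho\le\eta\lambda$ give, with probability at least $0.9$,

$$\|\theta\|\le3C_1\eta^{-1}\|X\theta\|+C_1\lambda\|\theta\|\quad\text{for all }\theta .$$

For large $m_0$ we have $C_1\lambda\le1/2$, and so $(4/\kappa)I\preceq X^\top X\preceq4I$.

Thus $X/\sqrt2$ or $X/2$, respectively, satisfies A2. A known rescaling changes neither the information in a product nor the relative error. We keep computing with $X$, for which $\|\hat A^{-1}\|\le\kappa H$ on this event.

**Factorization.** Write $\hat A=(I\ \ U^\top)\,\mathcal L\binom IU$, where $\mathcal L=(X_1\ X_2)^\top L(X_1\ X_2)$ has one $2\times2$ block per coordinate. Since $U^\top U=I$, adding $\eta\lambda\operatorname{diag}(1,-1)$ to every block leaves $\hat A$ unchanged. After this addition, the fast and slow blocks have rank one. They are, respectively,

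$$\binom1{-\varrho}\begin{pmatrix}1&-\varrho\end{pmatrix}\qquad\text{and}\qquad\binom1{-\varrho'}\begin{pmatrix}\eta(\lambda+a_1)&\eta\beta\end{pmatrix}.$$

Therefore

$$\hat A=(I-U^\top\Theta_0)(\Gamma_1+\Gamma_2U).$$

Here $\Gamma_1,\Gamma_2$ are known diagonal matrices of norm at most one. The matrix $\Theta_0$ is complex-linear and diagonal, with entries $\varrho,\varrho'\in[1/2,1)$. As an operator on $\mathbb C^n$, it satisfies

$$\delta:=n^{-1}\operatorname{tr}(I-\Theta_0^*\Theta_0)\le\eta\lambda+\eta(1-\varrho'^2)=\mathcal O(\eta/m).$$

For large $m_0$, this is below the constant $c$ of Lemma 2.

**Reduction.** The vector $x=\Theta_0(\Gamma_1+\Gamma_2U)\theta^\star$ solves $x=\Theta_0\hat b+\Theta_0U^*x$. This is the problem in Lemma 2, for the Haar matrix $U^*$.

One round of the agents can be simulated by two steps of that lemma. One more step turns the first agent's output into $\hat x=\Theta_0(\Gamma_1+\Gamma_2U)\theta_1$. With probability at least $0.9\cdot\frac23=0.6$,

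$$\|\hat x-x\|\le2\epsilon\kappa H\|\hat b\|\le2\sqrt\epsilon\,\|\hat b\| .$$

If $(2q+2)N>cn$, then (2) gives $q+1\gtrsim Q$. Otherwise Lemma 2 gives $\|\hat x-x\|\ge\frac18e^{-C\delta(2q+2)}\|\hat b\|$ with probability at least $0.8$. The two events intersect, so

$$C\delta(2q+2)\ge\ell/2-\log16\ge\ell/4$$

for large $H_0$. By (2), again $q+1\gtrsim m\ell/\eta\gtrsim Q$. **Q.E.D.**

**Proof of Corollary 1.** For the upper bound, either read the matrix or use Chebyshev iteration on the normal equations (or conjugate gradients, if the scale is unknown).

For the lower bound, apply Lemma 2 in complex dimension $\lfloor n/2\rfloor$, with $\Theta_0=\gamma I$ and $\gamma=(\chi-1)/(\chi+1)$. Append a diagonal entry $1$ if $n$ is odd. The matrix $I-\gamma U$ has condition number at most $\chi$. Moreover, $\delta\le4/\chi$ and $\epsilon\|x\|\le\sqrt\epsilon\|\xi_0\|$. The two cases in the reduction above give the claim. **Q.E.D.**

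### B.1 Two Lemmas on Haar Matrices

We use three standard facts.

- **(F1)** For Haar $U\in\mathrm U(n)$ and smooth $f$, $\operatorname{Var}f\lesssim n^{-1}\mathbb E\|\nabla f\|^2$, with the gradient taken in the Frobenius metric. This follows from the log-Sobolev inequality in [15].
- **(F2)** For bounded $\psi$ on the unit circle with its uniform probability measure, $\mathbb E\operatorname{tr}\psi(U)=n\int\psi$ and $\operatorname{Var}\operatorname{tr}\psi(U)\le n\int|\psi|^2$. This follows from the trace moments in [16].
- **(F3)** Let $G\in\mathbb C^{n\times k}$ have independent centered complex Gaussian entries of variance $1/n$. For fixed $F$, with probability at least $0.99$,
$$\|G^*FG-n^{-1}(\operatorname{tr}F)I\|\lesssim(\sqrt k\|F\|_F+k\|F\|)/n.$$
This is the Hanson–Wright inequality [17] combined with a net.

**Lemma 2.** *There are absolute constants $c,C>0$ such that the following holds. Fix $\xi_0\in\mathbb C^n$ and $\Theta_0\in\mathbb C^{n\times n}$ with $\|\Theta_0\|<1$ and $\delta=n^{-1}\operatorname{tr}(I-\Theta_0^*\Theta_0)\le c$. Let $U$ be Haar unitary, and let $x=(I-\Theta_0U)^{-1}\xi_0$.*

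*An algorithm takes $q$ steps. In each, it applies either $U$ or $U^*$ to at most $N$ vectors chosen before that step. If $(q+1)N\le cn$, then with probability at least $0.8$ its output satisfies*

$$\|\hat x-x\|\ge\tfrac14e^{-C\delta(q+1)}\|\xi_0\| .$$

**Proof.** Fix the algorithm's random bits, and add a final step that queries $U\hat x$.

*The remaining system.* At any time, $U$ is known on a subspace. Let $\mathcal X$ be its orthogonal complement, and let $\mathcal Y=U\mathcal X$. Both are known, and their dimension $n'$ is at least $n/2$. Write $U=U_0+U'$, where $U'=UP_{\mathcal X}$.

Given the history, $U':\mathcal X\to\mathcal Y$ is a Haar isometry. Indeed, a step reveals $U_1=U'\Pi$ or $U_1=\Pi U'$, for a known projection $\Pi$ of rank at most $N$. Invariance under rotations of the unqueried domain or range, respectively, shows that the rest is again Haar.

Define the known quantities

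$$\xi=P_{\mathcal X}(I-\Theta_0U_0)^{-1}\xi_0,\qquad \Theta=P_{\mathcal X}(I-\Theta_0U_0)^{-1}\Theta_0\big|_{\mathcal Y}.$$

Use the subscript $+$ for values after $U_1$ is revealed. The resolvent identity gives

$$P_{\mathcal X}\big(I-\Theta_0(U_0+U_1)\big)^{-1}=(I-\Theta U_1)^{-1}P_{\mathcal X}(I-\Theta_0U_0)^{-1}.$$

Hence

$$\xi_+=P_{\mathcal X_+}(I-\Theta U_1)^{-1}\xi,\qquad \Theta_+=P_{\mathcal X_+}(I-\Theta U_1)^{-1}\Theta\big|_{\mathcal Y_+}. \tag{3}$$

The inverses exist because $\|\Theta\|<1$ is preserved. To see this, take $0\ne y\in\mathcal Y_+$ and solve $g=\Theta(y+U_1g)$. Since $y\perp U_1g$, we get $\|\Theta_+y\|^2=\|g\|^2-\|U_1g\|^2<\|y\|^2$.

The resolvent identity with $U'$ in place of $U_1$ gives $P_{\mathcal X}x=(I-\Theta U')^{-1}\xi$. After the final step $\hat x\perp\mathcal X$, and so

$$\|\hat x-x\|\ge\|\xi\|/2. \tag{4}$$

*The defect is a supermartingale.* Let $\Delta=\operatorname{tr}(I_{\mathcal Y}-\Theta^*\Theta)=n'-\|\Theta\|_F^2\ge0$, and process the queries one at a time. An informative query reveals $U_1=zwv^*$, with unit vectors $v\in\mathcal X$ and $w\in\mathcal Y$. Given the two lines they span, the phase $z$ is uniform on the unit circle.

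Write $\Theta$ in blocks with respect to these lines, with corner $t=v^*\Theta w$. By (3),

$$\Theta_+=\Theta_{22}+\frac z{1-zt}\,\Theta_{21}\Theta_{12}.$$

The scalar factor has mean zero and second moment $1/s$, where $s=1-|t|^2$. Both $\alpha_1=\|\Theta_{21}\|^2$ and $\alpha_2=\|\Theta_{12}\|^2$ are at most $s$. So $\alpha_1\alpha_2/s\ge\alpha_1+\alpha_2-s$, and

$$\mathbb E_z\|\Theta_+\|_F^2=\|\Theta_{22}\|_F^2+\alpha_1\alpha_2/s\ge\|\Theta\|_F^2-1 .$$

As $n'$ drops by one, $\Delta$ is a nonnegative supermartingale. With probability at least $0.9$, it never exceeds $10\delta n$.

*A resolvent bound.* Now consider a whole step, conditional on the past. Put $\nu=\|(I-\Theta U_1)^{-1}\|$.

We choose known rank-$N$ projections $\Pi_1$ in $\mathcal Y$ and $\Pi_2$ in $\mathcal X$. If $U_1=U'\Pi$, let $\Pi_2$ cover the range of $\Pi$, and let $\Pi_1$ cover that of $\Theta^*\Pi$. If $U_1=\Pi U'$, let $\Pi_1$ cover the range of $\Pi$, and let $\Pi_2$ cover that of $\Theta\Pi$.

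In either case $\|(\Theta U_1)^j\|\le\tau^{j-1}$ for $j\ge1$, where $\tau=\|\Pi_1U'\Pi_2\|$. Thus $\nu\le3/\sigma^2$, where $\sigma=\sqrt{1-\tau^2}$ is the least singular value of $(I-\Pi_1)U'$ on the range of $\Pi_2$.

For a fixed unit vector $v$, the variable $\|(I-\Pi_1)U'v\|^2$ has law $\mathrm{Beta}(n'-N,N)$. It is at most $y$ with probability at most $2^{n'}y^{n'-N}$. For small $c$ we have $N\le n'/4$ and $n'\ge13$. For $t\le1$, a $t$-net of the sphere then gives

$$\Pr(\sigma\le t)\le(3/t)^{2N}\,2^{n'}(2t)^{2(n'-N)}\le(14t)^{n'} .$$

Therefore $\mathbb E\nu^6=\mathcal O(1)$.

*Progress in one step.* Let $\zeta=(I-\Theta U_1)^{-1}\xi$ and $u=U_1\zeta$, so that $\zeta=\xi+\Theta u$. By (3),

$$\|\xi_+\|^2=\|\zeta\|^2-\|u\|^2=\|\xi\|^2+2\operatorname{Re}\langle\xi,\Theta u\rangle-\langle u,(I-\Theta^*\Theta)u\rangle .$$

Replacing $U'$ by $zU'$ with $|z|=1$ preserves its law. It turns $u$ into a power series in $z$ with no constant term, so $\mathbb Eu=0$.

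The derivatives of $\zeta$ and $u$ with respect to $U'$ have norm at most $(1+\nu)^2\|\xi\|$. The gradient of $\|\xi_+\|^2$ thus has norm $\mathcal O((1+\nu)^3\|\xi\|^2)$. By (F1), $\mathbb E|\langle a,u\rangle|^2\lesssim\|\xi\|^2/n$ for every fixed unit vector $a$. Apply this to an eigenbasis of $I-\Theta^*\Theta$, and apply (F1) to $\|\xi_+\|^2$. We obtain

$$\mathbb E\|\xi_+\|^2\ge\big(1-\mathcal O(\Delta/n)\big)\|\xi\|^2,\qquad \operatorname{Var}\|\xi_+\|^2\lesssim\|\xi\|^4/n. \tag{5}$$

*Combining the steps.* While $\Delta\le10\delta n$ and $\xi\ne0$, (5) shows that the ratio $\|\xi_+\|^2/\|\xi\|^2$ has conditional mean at least $1-C\delta\ge1/2$. Its conditional variance is $\mathcal O(1/n)$.

Let $Y$ be the product of these ratios, each divided by its conditional mean. Use the factor $1$ from the first time either condition fails. Then $\mathbb EY=1$, and for small $c$,

$$\mathbb EY^2\le(1+\mathcal O(1/n))^{q+1}\le1.05 .$$

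By Chebyshev's inequality, $Y\ge1/4$ with probability at least $0.9$. Together with the bound on $\Delta$, this shows that with probability at least $0.8$ the final $\xi$ satisfies $\|\xi\|^2\ge\frac14(1-C\delta)^{q+1}\|\xi_0\|^2$. Now use (4) and the inequality $\sqrt{1-y}\ge e^{-y}$ for $0\le y\le1/2$. **Q.E.D.**

**Lemma 3.** *There are absolute constants $\eta_0\in(0,1)$ and $C_1\ge1$ such that the following holds. Let $U\in\mathrm U(n)$ be Haar. Let $E\in\mathbb C^{n\times k}$ be fixed with orthonormal columns, where $0<\eta=k/n\le\eta_0$. With probability at least $0.9$, every $\theta$ satisfies*

$$\|\theta\|\le C_1\Big(\eta^{-1}\|(I-EE^*)(I-U)\theta\|+\eta^{-1/2}\|E^*\theta\|+\eta^{-1/2}\|E^*U\theta\|\Big).$$

**Proof.** By conjugation invariance we may take $E=G(G^*G)^{-1/2}$, with $G$ as in (F3) and independent of $U$.

Fix a small absolute $\alpha>0$. Let $\mathcal V$ be spanned by the eigenvectors of $U$ with eigenangle $|\omega|<\alpha\eta$. Let $\Lambda=\psi(U)$, where

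$$\psi(e^{i\omega})=(1-e^{i\omega})^{-1}\,\mathbf 1\{|\omega|\ge\alpha\eta\}.$$

We have $|\psi|\lesssim1/\eta$ and $\int|\psi|^2\lesssim1/\eta$. The real part of $\psi$ is $0$ or $1/2$, and its imaginary part is odd, so $|\int\psi|\le1/2$. By (F2) and Markov's inequality, with probability at least $0.97$,

$$\dim\mathcal V\le100\alpha k,\qquad\|\Lambda\|_F^2\lesssim n/\eta,\qquad|\operatorname{tr}\Lambda|\lesssim n .$$

Condition on such a $U$. Apply (F3) with $F=I$, with $F=\Lambda$, and with $F=\Lambda^*\Lambda=\Lambda\Lambda^*$. Apply it also, with $F=I$, to the $k\times\dim\mathcal V$ Gaussian matrix $\eta^{-1/2}G^*|_{\mathcal V}$. For small $\eta_0$ and $\alpha$, with probability at least $0.96$, we get $\|G^*G-I\|\le1/2$ and

$$\|E^*\Lambda E\|\lesssim1,\qquad\|\Lambda E\|=\|E^*\Lambda\|\lesssim\eta^{-1/2},\qquad\|E^*v\|\gtrsim\sqrt\eta\,\|v\|\ \text{ for all }v\in\mathcal V .$$

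Suppose the expression in parentheses in the lemma is at most $1$. Then $\|E^*\theta\|\le\sqrt\eta$, and $(I-U)\theta=Ey+e$ with $\|y\|\le\sqrt\eta$ and $\|e\|\le\eta$.

The component of $\theta$ orthogonal to $\mathcal V$ is $\theta'=\Lambda(Ey+e)$. The bounds above give $\|\theta'\|\lesssim1$ and $\|E^*\theta'\|\lesssim\sqrt\eta$. So $v=\theta-\theta'\in\mathcal V$ has $\|E^*v\|\lesssim\sqrt\eta$, and hence $\|v\|\lesssim1$. The lemma follows by homogeneity. **Q.E.D.**
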